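# Sharp Bounds on the Cost of Ignoring Ambiguity in Ergodic Control of Jump-Diffusion Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a controller can lose by ignoring drift and intensity ambiguity when regulating a jump-diffusion with constant drift and a smooth, strictly convex running cost. The loss is the worst-case long-run cost of the non-robust reflecting band in excess of the robust value, as a fraction of that value.

Let $\rho\ge1$ be the ratio of the larger to the smaller unit intervention cost. Over all other data, including the jump law and the running cost, the supremum of the loss is exactly $(1+\rho)/2$ for one-sided jumps and exactly $1+\rho$ for arbitrary integrable jumps.

For one-sided jumps, the optimal band of an explicitly tilted constant model costs at most twice the robust value, and no rule for choosing a constant model in the ambiguity set has a better guarantee. For two-sided jumps, the bands of all these models can simultaneously lose a factor of order $\sqrt\rho$. This order is sharp when the ambiguity set contains a model with zero net drift.

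**Keywords:** robust control, singular stochastic control, jump-diffusion, ergodic control, misspecification cost, performance guarantees

## 1 Introduction

Inventories and cash balances are commonly managed with a band policy: the state moves freely between two barriers and is pushed back, at a proportional cost, when it tries to leave. The barriers are usually computed from a point estimate of the dynamics. A manager who distrusts that estimate would like to know how much is at stake before solving a harder, robust problem.

For a known model, the optimality of bands is well understood; see Harrison and Taksar (1983) and Dai and Yao (2013) for Brownian motion, and Baurdoux and Yamazaki (2015) and Mordecki and Oliú (2024) for Lévy processes. Archankul et al. (2025) treat drift ambiguity in a discounted diffusion model. Azze, D'Auria and Ferrari (2026) study the ergodic problem for a jump-diffusion with ambiguous drift and jump intensity. They measure the value of robustness by the *relative misspecification cost* (RMC) of the non-robust band. They compute it for negative exponential jumps, quadratic running cost and equal intervention costs, and the largest entry of their Table 1 is 2.52%. The only bound they prove for it is nonnegativity.

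Guarantees for nominal solutions are known in other settings. For average-reward Markov decision processes, Yang, Chen and Chi (2026, Proposition 2) bound the additive loss by the ambiguity radius times a bias span. Kasperski and Zieliński (2006) show that the midpoint scenario gives a 2-approximation for interval min-max regret, and Bertsimas and Goyal (2010) obtain a factor two for static solutions under symmetric uncertainty. To our knowledge, no multiplicative guarantee is available for the RMC.

The main contribution of this paper is to determine how large the RMC can be. Let $c_U,c_D$ be the unit costs of upward and downward intervention, and set

$$k=c_U+c_D,\qquad \rho=\max\{c_U/c_D,\ c_D/c_U\}.$$

For constant drift and smooth, strictly convex running costs, the supremum of the RMC is $(1+\rho)/2$ when jumps are one-sided (Corollary 1) and $1+\rho$ in general (Theorem 2). With equal intervention costs these values are 100% and 200%. Intensity ambiguity alone produces both, in examples with small volatility and a lowest admissible intensity close to zero. For exponential jumps and quadratic cost, the supremum lies between $(\rho-1/\rho)/2$ and $(\rho+1)/2$ (Proposition 2).

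We also ask whether the loss can be avoided by computing the band from another constant model in the ambiguity set. For one-sided jumps, a tilt given by the critical ratio $c_D/k$ caps the loss at 100%, and no selection rule has a better guarantee (Theorem 1). For two-sided jumps, every constant model can lose a factor of order $\sqrt\rho$ (Theorem 3). Thus a change of inputs replaces robust optimization up to a factor two when shocks have one sign, but not up to any fixed factor when they have both.

Section 2 describes the model and Section 3 collects the basic estimates. Sections 4 and 5 treat one-sided and two-sided jumps, and Section 6 concludes. Auxiliary proofs are in Appendix A.

## 2 The controlled system and its ambiguity set

We use the model of Azze, D'Auria and Ferrari (2026) with constant drift $b$. Let $B$ be a Brownian motion and $Z$ an independent compound Poisson process with intensity $r>0$. Its jumps $Y$ have law $F$, with $\mathbb E|Y|<\infty$. Given $\sigma>0$ and nondecreasing, càdlàg, adapted controls $U,D$ with $U_{0-}=D_{0-}=0$, the state is

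$$X_t=x+pt+\sigma B_t+Z_t+U_t-D_t,\qquad p=b-r\mathbb E[Y].$$

For $\delta\ge0$ and $0\le\varepsilon<1$, the set of *constant models* is

$$\Theta=[-\delta,\delta]\times[\lambda_-,\lambda_+],\qquad \lambda_\pm=r(1\pm\varepsilon).$$

Let $\Lambda$ be the set of measurable maps $\vartheta=(\kappa,\lambda):\mathbb R\to\Theta$. Under the associated Girsanov measure $\mathbb P^\vartheta$, the process $B$ has drift $\kappa(X_{t-})$ and $Z$ has intensity $\lambda(X_{t-})$. A constant model $\theta=(\kappa,\lambda)$ has *net drift* $d(\theta)=p+\sigma\kappa+\lambda\mathbb E[Y]$ and generator

$$\mathbb L^\theta f=\tfrac12\sigma^2f''+(p+\sigma\kappa)f'+\lambda\Psi f=\tfrac12\sigma^2f''+d(\theta)f'+\lambda\Phi f,$$

where $\Psi f(x)=\mathbb E[f(x+Y)-f(x)]$ and $\Phi f=\Psi f-\mathbb E[Y]f'$. Note that $\Phi f\ge0$ for convex $f$.

The following assumption holds throughout.

**Assumption 1 (Running cost).** The function $c\in C^2(\mathbb R)$ is strictly convex, with $c(0)=c'(0)=0$.

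A control is admissible if $\mathbb E^\vartheta|X_t|=o(t)$ for every $\vartheta\in\Lambda$. The long-run cost and the robust value are

$$J(U,D,\vartheta)=\limsup_{t\to\infty}\frac1t\,\mathbb E^\vartheta\Big[\int_0^tc(X_u)\,du+c_UU_t+c_DD_t\Big],\qquad \gamma=\inf_{(U,D)}\sup_{\vartheta\in\Lambda}J(U,D,\vartheta).$$

A *band* is an interval $I=[x_1,x_2]$ of length $|I|>0$. We write $J(I,\vartheta)$ for the cost of Skorokhod reflection in $I$, and $\mathcal W(I)=\sup_{\vartheta\in\Lambda}J(I,\vartheta)$.

The costs $c_U,c_D>0$ are fixed. An *instance* is a choice of $(b,\sigma,r,F,\delta,\varepsilon,c)$. The symmetry $x\mapsto-x$ reverses the jumps and exchanges $c_U$ and $c_D$.

## 3 Non-robust bands and the misspecification cost

### 3.1 The band of a constant model

Let $\mathcal C$ be the class of $f\in C^2(\mathbb R)$ with $f'$ and $f''$ bounded. We begin with the standard verification inequalities.

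**Lemma 1.** *Let $f\in\mathcal C$, $\vartheta\in\Lambda$, $I=[x_1,x_2]$ and $Q(x)=c(x)+\mathbb L^{\vartheta(x)}f(x)$.*

*(i) If $f'\le-c_U$ on $(-\infty,x_1]$ and $f'\ge c_D$ on $[x_2,\infty)$, then $J(I,\vartheta)\le\sup_IQ$.*

*(ii) If $f'\ge-c_U$ on $(-\infty,x_1]$ and $f'\le c_D$ on $[x_2,\infty)$, then $J(I,\vartheta)\ge\inf_IQ$.*

*(iii) If $-c_U\le f'\le c_D$ on $\mathbb R$, then $J(U,D,\vartheta)\ge\inf_{\mathbb R}Q$ for every admissible control.*

**Proposition 1 (The free-boundary problem without ambiguity).** *For each $\theta\in\Theta$ there are a band $I_\theta=[\underline x_\theta,\overline x_\theta]$, a number $\gamma_\theta$ and a convex $V_\theta\in\mathcal C$ such that*

$$V_\theta'=-c_U\ \text{ on }(-\infty,\underline x_\theta],\qquad V_\theta'=c_D\ \text{ on }[\overline x_\theta,\infty),$$

$$c+\mathbb L^\theta V_\theta\ge\gamma_\theta\ \text{ on }\mathbb R,\quad\text{with equality on }I_\theta. \tag{3.1}$$

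Both proofs are given in Appendix A. The existence of optimal barriers is known (Mordecki and Oliú, 2024). We include a direct argument because we need the smooth ergodic potential $V_\theta$. All results below hold for any choice of solutions in Proposition 1.

By Lemma 1, $\gamma_\theta$ is the optimal cost when $\theta$ is known, and $I_\theta$ attains it. In particular, $\gamma_\theta\le\gamma$. Since $V_\theta''$ vanishes at both barriers, (3.1) gives

$$\gamma_\theta=c(\underline x_\theta)-c_Ud(\theta)+\lambda\Phi V_\theta(\underline x_\theta)=c(\overline x_\theta)+c_Dd(\theta)+\lambda\Phi V_\theta(\overline x_\theta). \tag{3.2}$$

Hence $k\gamma\ge c_Dc(\underline x_\theta)+c_Uc(\overline x_\theta)>0$, while $\gamma<\infty$ by Lemma 1(i). We may therefore define

$$\mathrm{RMC}(\theta)=\frac{\mathcal W(I_\theta)-\gamma}{\gamma}.$$

For the reference model $\theta^{\mathrm{NR}}=(0,r)$, this is the RMC of Azze, D'Auria and Ferrari, written as a ratio instead of a percentage.

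### 3.2 Upper and lower estimates

**Lemma 2.** *For every $\theta\in\Theta$ and $z\in[-c_U,c_D]$,*

$$-\frac{\gamma}{c_U}\le d(\theta)\le\frac{\gamma}{c_D},\qquad -\rho\gamma\le d(\theta)z\le\gamma,\qquad \max_{I_\theta}c\le(1+\rho)\gamma. \tag{3.3}$$

*Fix $\hat\theta=(\hat\kappa,\hat\lambda)\in\Theta$ and put $V=V_{\hat\theta}$, $H=V'$ and $Q_\theta=c+\mathbb L^\theta V$. Then $\mathcal W(I_{\hat\theta})\le\sup_{\theta\in\Theta}\sup_{I_{\hat\theta}}Q_\theta$. Moreover, on $I_{\hat\theta}$,*

$$Q_\theta=\gamma_{\hat\theta}+\sigma(\kappa-\hat\kappa)H+(\lambda-\hat\lambda)\Psi V, \tag{3.4}$$

$$Q_\theta\le\alpha\gamma+\big(d(\theta)-\alpha d(\hat\theta)\big)H,\qquad\text{where }\alpha=\max\{1,\lambda/\hat\lambda\}. \tag{3.5}$$

*Proof.* The first part of (3.3) follows from (3.2) and implies the second. The third follows from $c\le\gamma_\theta-d(\theta)V_\theta'$ on $I_\theta$. The bound on $\mathcal W$ is Lemma 1(i), and (3.4) follows from (3.1). Finally, $c$, $H'$ and $\Phi V$ are nonnegative, so on $I_{\hat\theta}$

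$$Q_\theta-d(\theta)H=c+\tfrac12\sigma^2H'+\lambda\Phi V\le\alpha\big(c+\tfrac12\sigma^2H'+\hat\lambda\Phi V\big)=\alpha\big(\gamma_{\hat\theta}-d(\hat\theta)H\big).\qquad\square$$

The next estimate applies when some model keeps the state close to one barrier.

**Lemma 3 (Holding the state at a barrier).** *Consider instances indexed by $\eta\downarrow0$, with a common cost $c$, and constant models $\theta_\eta$. Fix $\beta>0$ and a compact interval $\mathcal K$.*

*(i) Suppose that $\mathbb L^{\theta_\eta}g\le-\beta g'+o(1)$ uniformly on $\mathbb R$, for each nondecreasing $g\in\mathcal C$. Then, uniformly over bands $[x_1,x_2]\subset\mathcal K$,*

$$\mathcal W([x_1,x_2])\ge c(x_1)-c_Ud(\theta_\eta)-o(1).$$

*(ii) If instead $\mathbb L^{\theta_\eta}g\ge\beta g'-o(1)$, the same holds with the lower bound $c(x_2)+c_Dd(\theta_\eta)-o(1)$.*

The proof is given in Appendix A.

Two families of functions appear in the examples. A *ramp* of a band $I$ is a function $f\in\mathcal C$ with $0\le f''\le2k/|I|$, slope $-c_U$ to the left of $I$ and slope $c_D$ to its right. For $\ell,N,h>0$, we let $c_{\ell,N,h}$ be a cost satisfying Assumption 1 with

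$$\ell x^++Nx^--h\le c_{\ell,N,h}(x)\le\ell x^++Nx^-,\qquad -N<c_{\ell,N,h}'<\ell.$$

One can take $n^{-1}\log\big[(Ne^{n\ell x}+\ell e^{-nNx})/(N+\ell)\big]$ with $n$ large. We write $\langle z\rangle$ for the unit mass at $z$.

## 4 The largest loss: The case of one-sided jumps

### 4.1 Sharp bounds

Jumps are *one-sided* if $Y\le0$ a.s. or $Y\ge0$ a.s. For $\tau\in[0,1]$, define

$$\theta_\tau=\Big((2\tau-1)\delta,\ \ r\big(1+(2\tau-1)\varepsilon\operatorname{sgn}\mathbb E[Y]\big)\Big).$$

These models run along a diagonal of $\Theta$, from the lowest net drift to the highest, and $\theta_{1/2}=\theta^{\mathrm{NR}}$.

**Theorem 1 (One-sided jumps).** *Let $\tau\in[0,1]$.*

*(i) In every instance with one-sided jumps,*

$$\mathrm{RMC}(\theta_\tau)\le\max\Big\{\frac{\tau k}{c_D},\ \frac{(1-\tau)k}{c_U}\Big\}. \tag{4.1}$$

*(ii) The right-hand side of (4.1) is the supremum of $\mathrm{RMC}(\theta_\tau)$ over instances with negative jumps and $\delta=0$. If $\tau\ge c_D/k$, this remains true when the running cost is prescribed.*

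*(iii) For every $\zeta>0$ there is an instance with negative jumps in which $\mathrm{RMC}(\theta)\ge1-\zeta$ for all $\theta\in\Theta$.*

The examples use jumps of two sizes. The small jumps act as a drift that can hold the state at either barrier. The large jumps make the optimal cost almost independent of the intensity. The optimal band, however, depends strongly on the intensity.

*Proof.* We proceed in five steps.

**Step 1. The upper bound.** Apply Lemma 2 with $\hat\theta=\theta_\tau$. Since $Y$ has one sign, $\Psi V(x)=\mathbb E[Y]\bar H(x)$ for some $\bar H(x)\in[-c_U,c_D]$. Also,

$$\sigma(\kappa-\hat\kappa)\in2\sigma\delta\,[-\tau,1-\tau],\qquad(\lambda-\hat\lambda)\mathbb E[Y]\in2\varepsilon r|\mathbb E[Y]|\,[-\tau,1-\tau].$$

Thus (3.4) gives

$$Q_\theta\le\gamma+\big(2\sigma\delta+2\varepsilon r|\mathbb E[Y]|\big)\max\{\tau c_U,(1-\tau)c_D\}.$$

The factor in parentheses is $d(\theta_1)-d(\theta_0)$. By (3.3), it is at most $\gamma k/(c_Uc_D)$. This proves (i).

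**Step 2. A family with two jump sizes.** Fix a cost $c$, $y>0$ and $\beta\in(0,1/c_U)$, and put $m=1/c_U-\beta$. For $\eta\in(0,1)$, consider the instance determined by

$$\delta=0,\qquad\sigma=\eta,\qquad\frac{\lambda_-}{\lambda_+}=\eta,\qquad p=\frac1{c_D},\qquad\lambda_+F=\frac{p+\beta}{\eta}\langle-\eta\rangle+\frac my\langle-y\rangle .$$

Index the constant models by $s=\lambda/\lambda_+\in[\eta,1]$, and set $v(s)=p-s(p+\beta)$. Then $d(s)=v(s)-sm$, so $d(1)=-1/c_U$ and $d(\eta)\to1/c_D$ as $\eta\downarrow0$. For $f\in\mathcal C$, Taylor's formula gives, uniformly in $x$ and $s$,

$$\mathbb L^sf(x)=v(s)f'(x)+\frac{sm}{y}\big(f(x-y)-f(x)\big)+O(\eta). \tag{4.2}$$

The main term of (4.2) is affine in $s$. If $f$ is a ramp, this term is at most $pc_D=1$ at $s=0$, and at most $(\beta+m)c_U=1$ at $s=1$. Lemma 1(i), applied to arbitrarily small bands around zero, yields $\limsup_{\eta\downarrow0}\gamma\le1$.

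By (3.3), for small $\eta$ all the bands $I_s$ lie in $\mathcal K=\{c\le2(1+\rho)\}$. This compact interval does not depend on $\beta$ or $y$. By (4.2), Lemma 3(i) applies to $s=1$, and Lemma 3(ii) applies to $s=\eta$ with $p$ in place of $\beta$. Hence $\mathcal W(I_s)\ge1+\max\{c(\underline x_s),c(\overline x_s)\}-o(1)$, and so, uniformly in $s$,

$$\mathrm{RMC}(s)\ge\max\{c(\underline x_s),c(\overline x_s)\}-o(1). \tag{4.3}$$

**Step 3. Location of the barriers.** Write $H_s=V_s'$. Since the jumps are negative, $\Phi V_s(\underline x_s)=0$. At the upper barrier, keeping only the jumps of size $-y$ gives

$$\lambda\Phi V_s(\overline x_s)\ge\frac{sm}{y}\int_{\overline x_s-y}^{\overline x_s}\big(c_D-H_s(z)\big)\,dz\ge skm\Big(1-\frac{|I_s|}{y}\Big).$$

Substituting into (3.2), we obtain

$$c(\underline x_s)\ge c(\overline x_s)+kv(s)-\frac{skm|I_s|}{y}. \tag{4.4}$$

On $[\overline x_s,\infty)$, the function $c+\mathbb L^sV_s=c+pc_D+\lambda\Psi V_s$ is minimal at $\overline x_s$, by (3.1). Its right derivative there is nonnegative, so

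$$c'(\overline x_s)\ge-\lambda\Psi H_s(\overline x_s)\ge\frac{sm}{y}\big(c_D-H_s(\overline x_s-y)\big).$$

In particular,

$$|I_s|\le y\quad\Longrightarrow\quad c'(\overline x_s)\ge skm/y. \tag{4.5}$$

**Step 4. Sharpness of (4.1).** The model $\theta_\tau$ corresponds to $s=1-\tau+\tau\eta$. For any prescribed $c$, (4.3) and (4.4) give

$$\liminf_{\eta\downarrow0}\mathrm{RMC}(\theta_\tau)\ge kv(1-\tau)-km|\mathcal K|/y.$$

As $y\to\infty$ and $\beta\to0$, the right-hand side tends to $\tau k/c_D$. This is the maximum in (4.1) when $\tau\ge c_D/k$.

For the other term, let $\tau<1$, $y=1$ and $0<\ell<(1-\tau)km$. Take $c=c_{\ell,N,h}$, with $h\in(0,1)$ and $N$ so large that $\mathcal K\subset[-h,\infty)$. Since $c'<\ell<skm$, (4.5) forces $|I_s|>1$. Thus $\overline x_s>1-h$, and (4.3) gives

$$\liminf_{\eta\downarrow0}\mathrm{RMC}(\theta_\tau)\ge\ell(1-h)-h.$$

Letting $h\to0$, then $\ell\uparrow(1-\tau)km$, and then $\beta\to0$ gives $(1-\tau)k/c_U$. This proves (ii).

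**Step 5. All constant models at once.** Take $y=1$ and $c=c_{1,N,h}$, again with $\mathcal K\subset[-h,\infty)$. Let $s\in[\eta,1]$. If $|I_s|>1$, then $c(\overline x_s)\ge1-2h$. Otherwise $skm<1$ by (4.5). Since $v$ is decreasing, (4.4) then yields

$$c(\underline x_s)\ge(\overline x_s-h)+kv(s)-(\overline x_s+h)\ge k\,v\big(1/(km)\big)-2h.$$

As $\beta\to0$, we have $k\,v(1/(km))\to kp(1-c_U/k)=1$. Choosing $\beta$ and $h$ small, and then $\eta$ small, we obtain (iii) from (4.3). $\square$

### 4.2 The reference model and the tilted model

Taking $\tau=1/2$ and $\tau=c_D/k$ in Theorem 1 gives the following result.

**Corollary 1.** *Over instances with one-sided jumps, or only those with negative jumps,*

$$\sup\mathrm{RMC}(\theta^{\mathrm{NR}})=\frac{1+\rho}{2},\qquad\sup\mathrm{RMC}(\theta_{c_D/k})=\sup\inf_{\theta\in\Theta}\mathrm{RMC}(\theta)=1.$$

*If $c_U\ge c_D$, the first supremum is unchanged when $c(x)=x^2$ is prescribed.*

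For negative jumps, the tilted model $\theta_{c_D/k}$ is

$$\kappa=-\delta\,\frac{c_U-c_D}{c_U+c_D},\qquad\lambda=r\Big(1+\varepsilon\,\frac{c_U-c_D}{c_U+c_D}\Big).$$

When replenishment is the dearer action, one plans for a lower drift and more frequent shocks. The same critical ratio locates the minimax-regret newsvendor order within a demand interval; see Perakis and Roels (2008).

**Remark 1.** Large losses do not require $\varepsilon$ close to one. In Steps 2–4, only the application of Lemma 3(ii) uses $\lambda_-/\lambda_+\to0$. If $\varepsilon$ is held fixed, the reference model has $s=1/(1+\varepsilon)$. The argument at the lower barrier then gives $\sup\mathrm{RMC}(\theta^{\mathrm{NR}})\ge\frac{\varepsilon}{1+\varepsilon}\frac{k}{c_D}$. With the baseline choices $\varepsilon=1/2$, $c_U=c_D$ and $c(x)=x^2$ of Azze, D'Auria and Ferrari, this is $2/3$.

The growth rate $\rho/2$ does not require a special jump law either.

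**Proposition 2 (Prescribed jump law and cost).** *Fix $F$, $c$ and $\varepsilon$. The supremum of $\mathrm{RMC}(\theta^{\mathrm{NR}})$ over $(b,\sigma,r,\delta)$ is at least $(\rho-1/\rho)/2$.*

The proof is given in Appendix A. In the exponential-quadratic model with $\rho=10$, the supremum therefore lies between 495% and 550%, while the tilted band loses at most 100%.

## 5 The largest loss: The case of two-sided jumps

### 5.1 The reference model

Jumps in both directions permit a second kind of error. The reference band may be too narrow for upward and downward movements to offset each other at a higher intensity.

**Theorem 2 (Arbitrary jumps).** *Over all instances with a given $\varepsilon\in[0,1)$,*

$$\varepsilon(1+\rho)\le\sup\mathrm{RMC}(\theta^{\mathrm{NR}})\le\frac{1+\varepsilon}{2}(1+\rho).$$

*The lower bound already holds for $\delta=0$ and $\mathbb E[Y]=0$. In particular, the supremum over all instances is $1+\rho$.*

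*Proof.* **Step 1. The upper bound.** As in Bertsimas and Goyal (2010), we pair each scenario with its reflection through the centre. For $\theta\in\Theta$, let $\theta'=2\theta^{\mathrm{NR}}-\theta\in\Theta$, so that $d(\theta^{\mathrm{NR}})=(d(\theta)+d(\theta'))/2$. Apply (3.5) with $\hat\theta=\theta^{\mathrm{NR}}$, where $1\le\alpha\le1+\varepsilon$. By (3.3),

$$Q_\theta\le\alpha\gamma+\Big(1-\frac\alpha2\Big)d(\theta)H-\frac\alpha2d(\theta')H\le\gamma\Big(1+\frac\alpha2(1+\rho)\Big).$$

The upper bound follows from Lemma 2.

**Step 2. A wide band is cheap.** By symmetry, assume $c_U\ge c_D$. Fix $h\in(0,1)$ and take $c=c_{h^2,N,h}$, with $N$ so large that $c(-h)>k+1$. For $\eta\in(0,1)$, let

$$\delta=0,\qquad\sigma=\eta,\qquad b=1,\qquad rF=\langle1\rangle+\eta^{-1}\langle-\eta\rangle.$$

Then $\mathbb E[Y]=0$, $p=1$, $d\equiv1$ and $\sigma^2+\lambda_+\mathbb E[Y^2]\le5$. A ramp $f$ of $[0,1/h]$ therefore satisfies $\mathbb L^\theta f\le c_D+\frac52\sup f''\le c_D+5kh$. Since $c\le h$ on that band, Lemma 1(i) gives

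$$\gamma\le c_D+(1+5k)h. \tag{5.1}$$

**Step 3. The reference band is narrow and expensive.** For each fixed ramp $f$,

$$\mathbb L^{\theta^{\mathrm{NR}}}f(x)=f(x+1)-f(x)+O(\eta)\le c_D+O(\eta).$$

Arbitrarily small bands around zero thus give $\gamma_{\theta^{\mathrm{NR}}}\le c_D+o(1)$. By (3.2), the reference barriers satisfy $c(\overline x)\le o(1)$ and $c(\underline x)\le k+o(1)$. Since $c$ is fixed, $I_{\theta^{\mathrm{NR}}}\subset[-h,h]$ for small $\eta$.

Now let $f$ be a ramp of $[h,2h]$. For $x\in[-h,h]$,

$$\mathbb L^{(0,\lambda_+)}f(x)=\varepsilon c_U+(1+\varepsilon)\big(f(x+1)-f(x)\big)\ge\varepsilon c_U+(1+\varepsilon)(c_D-3kh).$$

By Lemma 1(ii), the right-hand side is a lower bound for $\mathcal W(I_{\theta^{\mathrm{NR}}})$. Its ratio to the bound in (5.1) tends to $1+\varepsilon(1+\rho)$ as $h\to0$. $\square$

### 5.2 Other constant models

**Theorem 3 (A square-root loss).**

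*(i) There is an instance with jumps of size $\pm1$ and $\delta=0$, whose set $\Theta$ contains a model of zero net drift, such that*

$$\mathcal W(I_\theta)\ge\frac{\sqrt\rho}{20}\,\gamma\qquad\text{for all }\theta\in\Theta.$$

*(ii) In every instance where $\Theta$ contains a model of zero net drift, some $\hat\theta\in\Theta$ satisfies $\mathcal W(I_{\hat\theta})\le(\sqrt\rho+3)\gamma$.*

*Proof.* By symmetry and a rescaling of all costs, assume $c_D=1$ and $c_U=\rho$.

**Step 1. The instance.** Put $N=\sqrt\rho$, $q=1/(4N)$, $h=10^{-3}$ and $c=c_{1,N,h}$. For small $\eta>0$, let

$$\delta=0,\qquad\sigma=\eta,\qquad\frac{\lambda_-}{\lambda_+}=\eta,\qquad p=-\eta(1-q),\qquad\lambda_+F=\langle1\rangle+q\langle-1\rangle .$$

With $s=\lambda/\lambda_+$, the net drift is $d(s)=(s-\eta)(1-q)$, which vanishes at $s=\eta$.

For upper bounds we use the following admissible controls. Reflect $Z$ in a band with integer endpoints, reflect $x+pt+\sigma B_t$ separately in $[-\eta,\eta]$, and add the controls. Since $\delta=0$, the process $B$ is a Brownian motion under every $\mathbb P^\vartheta$. Itô's formula for a ramp of $[-\eta,\eta]$ shows that the second reflection costs $O(\eta)$ per unit time. Since $c$ is $N$-Lipschitz, the total cost exceeds that of the reflected walk by at most $O(\eta)$. This bound is uniform in the integer band and in $\vartheta$.

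**Step 2. The robust value is bounded.** Reflect $Z$ in $[0,1]$ and fix $\vartheta\in\Lambda$. The running cost of the walk is at most one, and so is its rate of downward pushes.

At state $0$, the intensity of upward pushes is $q$ times the intensity of moves from $0$ to $1$. The number of these moves is at most one plus the number of negative jumps, so its expectation up to time $t$ is at most $1+qt$. Upward pushes therefore have long-run rate at most $q^2$. For small $\eta$,

$$\gamma\le2+\rho q^2+O(\eta)\le2.1.$$

**Step 3. Every constant model has a low upper barrier.** Under the constant model $s$, reflect $Z$ in $[-n,0]$. The stationary probability of $-j$ is proportional to $q^j$, so the running cost is at most $Nq/(1-q)\le1/3$. As $n\to\infty$, the rate of upward pushes tends to zero and that of downward pushes tends to $s(1-q)$. Hence

$$\gamma_s\le\tfrac13+d(s)+O(\eta).$$

By (3.2), $c(\overline x_s)\le1/3+O(\eta)$. For small $\eta$, it follows that $\overline x_s\le3/8$ for all $s\in[\eta,1]$.

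**Step 4. A low upper barrier is expensive.** Let $I=[x_1,x_2]$ with $x_2\le3/8$. If $x_1\ge-1/8$, each negative jump forces an upward push of at least $1/2$. The model $s=1$ then gives $\mathcal W(I)\ge\rho q/2=N/8$.

Suppose that $x_1<-1/8$. Fix a nondecreasing $g\in\mathcal C$ equal to $0$ on $(-\infty,-1/8]$ and to $1$ on $[-1/9,\infty)$, and put $f=-Ng/q$. Let $\vartheta$ select $s=1$ on $[-1/9,\infty)$ and $s=\eta$ elsewhere. On $[-1/9,3/8]$ we have $\mathbb L^1f=N$. Below $-1/9$ we have $c\ge N/9-h$ and $\mathbb L^\eta f=O(\eta)$. Lemma 1(ii) gives $\mathcal W(I)\ge N/9-h-O(\eta)$.

In both cases $\mathcal W(I)\ge0.11N$ for small $\eta$, uniformly in $I$. Together with Steps 2 and 3, this proves (i).

**Step 5. The matching upper bound.** Consider any instance with $d(\theta^\circ)=0$ for some $\theta^\circ\in\Theta$. Put

$$\theta^\bullet=(-\delta,\lambda_+),\qquad a=\rho^{-1/2},\qquad\hat\theta=(1-a)\theta^\circ+a\theta^\bullet.$$

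Then $d(\hat\theta)=a\,d(\theta^\bullet)$ and $\hat\lambda\ge a\lambda_+$. Since $Q_\theta$ is affine in $\lambda$, it suffices to bound it at $\lambda_\pm$. For $\lambda=\lambda_-$, (3.5) and (3.3) give

$$Q_\theta\le\gamma+d(\theta)H-a\,d(\theta^\bullet)H\le(2+a\rho)\gamma.$$

For $\lambda=\lambda_+$, we have $\alpha\le1/a$ and $0\le d(\theta)-d(\theta^\bullet)\le2\gamma$. Since $H\le c_D=1$,

$$Q_\theta\le\alpha\gamma+\big(d(\theta)-d(\theta^\bullet)\big)H+(1-\alpha a)\,d(\theta^\bullet)H\le(1/a+3)\gamma.$$

Lemma 2 now proves (ii). $\square$

## 6 Concluding remarks

In this model, the largest relative loss from ignoring ambiguity is set by the asymmetry of the intervention costs and by whether shocks have one sign. Small losses in experiments with symmetric costs do not extrapolate to asymmetric costs or to other jump laws. With one-sided shocks, a tilt of the inputs secures a factor two using only a non-robust solver. With two-sided shocks, no choice of inputs from the ambiguity set secures a factor independent of $\rho$.

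We have not determined the exact supremum for a fixed $\varepsilon<1$ or for exponential jumps. For these, Theorem 2, and Proposition 2 with Corollary 1, give only upper and lower bounds. We also do not know whether Theorem 3(ii) holds without a model of zero net drift.

## A Some proofs

### A.1 Proof of Lemma 1

By Itô's formula, $f(X_t)=f(x)+\int_0^t(Q-c)(X_u)\,du+M_t+C_t$, where

$$C_t=\int_0^tf'(X_u)\,d(U^c-D^c)_u+\sum_{0\le u\le t}\big[f(X_u)-f(X_u-\Delta U_u+\Delta D_u)\big].$$

Here $U^c,D^c$ are the continuous parts of the controls. The process $M$ is a mean-zero $\mathbb P^\vartheta$-martingale, because $f'$ and $\lambda$ are bounded and $\mathbb E|Y|<\infty$.

In case (i), $C_t\le-c_UU_t-c_DD_t$, so

$$\int_0^tc(X_u)\,du+c_UU_t+c_DD_t\le\int_0^tQ(X_u)\,du+M_t+f(x)-f(X_t).$$

In cases (ii) and (iii), both inequalities are reversed. Take expectations, divide by $t$, and use $\mathbb E^\vartheta|f(X_t)|=o(t)$. $\square$

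### A.2 Proof of Proposition 1

Write $\mathbb L=\mathbb L^\theta$ and $a=p+\sigma\kappa$.

▷ *A candidate for each band.* For $I=[x_1,x_2]$, let $G_Ig$ be the solution of $\lambda u-\frac12\sigma^2u''-au'=g$ on $I$ with zero boundary values, extended by zero. By the maximum principle, $G_I$ is positive and $\sup\lambda G_I1<1$, uniformly over bands inside a fixed compact set. Hence

$$w\mapsto G_I\big(c''+\lambda\mathbb E[w(\cdot+Y)]\big)$$

is a contraction on bounded continuous functions. Its fixed point $w$ is nonnegative, is $C^2$ on $I$, vanishes off $(x_1,x_2)$ and solves $\mathbb Lw+c''=0$ on $(x_1,x_2)$. The Green function of the ordinary differential equation depends continuously on $(x_1,x_2)$. So does $w$, in the supremum norm.

Define $V$ by $V''=w$ and $V'=-c_U$ on $(-\infty,x_1]$. Put $H=V'$, $R=c+\mathbb LV$ and $T(I)=\int w$. Then $R$ is continuous on $\mathbb R$ and affine on $I$, with some slope $S(I)$. Both $S$ and $T$ are continuous in $(x_1,x_2)$. Away from the barriers,

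$$R'=c'+\tfrac12\sigma^2w'+aw+\lambda\Psi H.$$

We have $w'(x_1+)\ge0\ge w'(x_2-)$ and $\Psi H(x_1)\ge0\ge\Psi H(x_2)$. Therefore

$$c'(x_1)\le S(I)\le c'(x_2). \tag{A.1}$$

▷ *A band with $S=0$ and $T=k$.* Consider $I=[-zL,(1-z)L]$, with $z\in[0,1]$ and $L>0$. By (A.1), $S\ge0$ at $z=0$ and $S\le0$ at $z=1$.

Suppose that $S=0$, $T\le k$ and $L\ge1$. Then $|H|\le k$, so $|aH+\lambda\Psi V|\le C:=k(|a|+\lambda\mathbb E|Y|)$. The constant value of $R$ on $I$ is thus at least $\max_Ic-C$. Integrating over a unit subinterval of $I$ containing zero shows that it is at most $\max_{[-1,1]}c+\sigma^2k/2+C$. Since $c$ is coercive, $L$ is bounded.

Hence, for some large $L_1$, the condition $S=0$ implies $T>k$ on the edge $L=L_1$. By compactness, there is $K>0$ such that $T-k+K|S|>0$ on that whole edge. As $L\to0$, both $T$ and $S$ tend to zero uniformly in $z$, so $T-k+K|S|<0$ on some edge $L=L_0<L_1$.

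The Poincaré–Miranda theorem (see Kulpa, 1997) states that two continuous functions on a rectangle have a common zero if one has opposite weak signs on one pair of opposite edges and the other does on the other pair. Applied to $S$ and $T-k+K|S|$, it gives a band with $S=0$ and $T=k$.

▷ *The inequality outside the band.* For this band, $H=c_D$ on $[x_2,\infty)$ and $R$ equals a constant $\gamma_\theta$ on $I$. Off $I$, we have $R''=c''+\lambda\mathbb E[w(\cdot+Y)]\ge0$. The jumps of $R'$ at the barriers are $\frac12\sigma^2w'(x_1+)\ge0$ and $-\frac12\sigma^2w'(x_2-)\ge0$. Thus $R$ is convex on $\mathbb R$, and $R\ge\gamma_\theta$. $\square$

### A.3 Proof of Lemma 3

By symmetry, it suffices to prove (i). Fix $h>0$ and a nondecreasing $g\in\mathcal C$ with $g'=0$ on $(-\infty,0]$ and $g'=1$ on $[h,\infty)$. Let $K=\max_{\mathcal K}c$ and

$$f(x)=-c_Ux-(K/\beta)\,g(x-x_1).$$

This function satisfies the hypothesis of Lemma 1(ii). Uniformly in $x$ and $x_1$,

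$$c(x)+\mathbb L^{\theta_\eta}f(x)\ge c(x)+Kg'(x-x_1)-c_Ud(\theta_\eta)-o(1).$$

For $x\in[x_1,x_2]$, the first two terms on the right sum to at least $K\ge c(x_1)$ if $x\ge x_1+h$. Otherwise they sum to at least $c(x_1)-h\max_{\mathcal K}|c'|$. Apply Lemma 1(ii), let $\eta\downarrow0$, and then let $h\downarrow0$. $\square$

### A.4 Proof of Proposition 2

Since $F$ and $c$ are arbitrary, we may assume $c_U\ge c_D$ by symmetry. Let

$$\sigma=r=\eta,\qquad b=\frac12\Big(\frac1{c_D}-\frac1{c_U}\Big),\qquad\sigma\delta=\frac12\Big(\frac1{c_D}+\frac1{c_U}\Big).$$

For $f\in\mathcal C$, we have $\mathbb L^\theta f=(b+\sigma\kappa)f'+O(\eta)$ uniformly, with $b+\sigma\kappa\in[-1/c_U,1/c_D]$. Ramps of small bands around zero give $\limsup_{\eta\downarrow0}\gamma\le1$. By (3.3), the reference bands stay in a fixed compact interval.

Since $0\le\Phi V\le k\mathbb E|Y|$, equation (3.2) shows that the lower reference barrier satisfies $c(\underline x)\ge kb-O(\eta)$. Lemma 3(i) applies to the model $(-\delta,r)$, whose net drift is $-1/c_U$. It gives $\mathcal W(I_{\theta^{\mathrm{NR}}})\ge1+kb-o(1)$. Finally, $kb=(\rho-1/\rho)/2$. $\square$
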